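# An Exact Accuracy Threshold for Online Learning of Any-to-Any Path Loss Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any-to-any path loss maps can be learned online by alternating between a spatial loss field and a propagation model. Gutierrez-Estevez et al. proposed such an algorithm and stated that it approaches the stationary set for i.i.d. measurements. Their proof treats the inner loop as exact. We determine how inexact the inner loop, and how irregular the data, may be. Let $\beta_t$ be the error left by the inner loop in round $t$, and let $\delta_t$ be the uniform distance between the empirical and the expected gradient. On every bounded data stream, the algorithm approaches the stationary set whenever $\sum_t(\beta_t^2+\delta_t^2)/t<\infty$. Neither term can be relaxed: on one fixed instance, errors of either kind can prevent convergence under every regular error bound for which the sum diverges. The critical accuracy is therefore $(\log t)^{-1/2}$. The critical number of inner iterations is $\log\log t/(2\log(1/q))$, where $q$ is the contraction factor of the model update.

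## I. Introduction

Vehicles and sensors that communicate directly benefit from knowing the path loss between arbitrary pairs of locations. Tomographic methods predict it from a spatial loss field (SLF) and a window function that weights the field along each link. The hybrid algorithm of Gutierrez-Estevez, Kasparick, Cavalcante and Stańczak [1] learns both online while keeping the window close to a physical model. For each batch of measurements, an inner loop alternates one projected gradient step on the window with one forward-backward step on the SLF.

The main result of [1], Theorem 1(iv), states that the SLF estimates approach the stationary set almost surely. It assumes i.i.d. samples, bounded iterates and interior cluster points. Its proof also takes the output of the inner loop to be an exact minimizer in each block of variables. This matters: with a fixed number of inner iterations, the conclusion can be false (Example 1). We ask how much accuracy is really needed, both from the inner loop and from the data.

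### A. Prior Art

The algorithm is a stochastic majorization-minimization method. Almost sure stationarity for i.i.d. data and exact subproblems was established in [2]–[4]. Mensch et al. [5] showed that one descent pass on the averaged surrogate is enough, and they allowed surrogate errors that decay polynomially. With a linearly convergent inner solver, this calls for order $\log t$ iterations. Markovian data are treated in [6], [7], and [7] gives rates with inexact surrogates. These results provide sufficient conditions, and we know of no matching necessary ones.

For stochastic gradient methods, bounds involving a squared bias are familiar [8]. Errors that merely vanish give convergence to the chain-recurrent set [9], [10]. This set equals the stationary set under a Sard-type condition, but it can be larger [11]. That qualitative obstruction identifies no critical error rate, and it does not say whether a given statistical model is affected.

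Our proofs borrow three ideas. The descent estimate adapts the merit function and time-window argument of Qiu, Jiang and Milzarek [12], who build on [13], [14], to a surrogate with a changing Hessian. Functions that vary along a fractal arc of critical points come from Whitney [15] and Norton [16]. The Fourier representation by squared ramp functions follows Klusowski and Barron [17].

### B. Contributions

1. We prove a pathwise stationarity bound for the truncated algorithm. It gives convergence whenever $\sum_t(\beta_t^2+\delta_t^2)/t<\infty$, without independence, bounded-iterate or interiority assumptions (Theorem 1).
2. We deduce that $O(\log\log t)$ inner iterations suffice, even for data that mix and settle only at logarithmic rates (Corollary 1).
3. As our main contribution, we show that the summability condition is necessary in the worst case, separately for each error, and that the stationarity bound has the optimal order (Theorem 2). This also fixes the constant in front of $\log\log t$ (Corollary 2).

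### C. Paper structure

Section II collects the tools. Sections III and IV describe the problem and the algorithm. Section V proves sufficiency, and Section VI proves necessity.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Pi$ for projection, $\mathrm{soft}$ for soft thresholding, and $u_+=\max(u,0)$. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_i$, and $H^\sigma$ is the $L^2$ Sobolev space of order $\sigma$. The constant $C$ may change from line to line.

**Definition 1 (Regular sequence).** A positive sequence $(\varepsilon_t)$ is *regular* if, for large $t$, it is nonincreasing and $\varepsilon_t\log t$ is nondecreasing.

Examples are $(\log t)^{-c}$ for $0\le c\le1$, and $(\log t\log\log t)^{-1/2}$. Since $\sum_{2\le\tau\le t}1/\log\tau\sim t/\log t$, a regular sequence satisfies, for large $t$,
$$\frac1{\log t}\le C\varepsilon_t,\qquad 0\le1-\frac{\varepsilon_t}{\varepsilon_{t-1}}\le\frac{2}{t\log t},\qquad \frac1t\sum_{\tau\le t}\varepsilon_\tau\le2\varepsilon_t. \tag{1}$$

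**Fact 1 (Forward-backward contraction [18]).** Let $\phi$ be quadratic with $\lambda I\preceq\nabla^2\phi\preceq LI$ and $\lambda>0$. Let $\psi$ be proper, closed and convex. For $0<\gamma\le1/L$, the map $\mathrm{prox}_{\gamma\psi}\circ(\mathrm{Id}-\gamma\nabla\phi)$ is a $(1-\gamma\lambda)$-contraction whose fixed point minimizes $\phi+\psi$.

**Fact 2 (Positive converging sums [4]).** If $u_t\ge0$, $\sum_tu_t/t<\infty$ and $|u_{t+1}-u_t|\le C/t$, then $u_t\to0$.

**Fact 3 (Uniform martingale bound).** For each $f$ in a ball of $\mathbb R^P$, let $(\xi_i(f))_i$ be martingale differences in $\mathbb R^P$, uniformly bounded and uniformly Lipschitz in $f$. Then
$$\mathbb P\Big(\sup_f\Big\|\frac1n\sum_{i\le n}\xi_i(f)\Big\|>n^{-1/3}\Big)\le Cn^Pe^{-n^{1/3}/C}.$$
This is the Azuma–Hoeffding inequality with a union bound over a $1/n$-net.

**Fact 4 (Berbee's coupling [19]).** Let $z_1,\dots,z_n$ be random vectors. Suppose that, for each $i$, the joint law of $(z_1,\dots,z_{i-1})$ and $z_i$ is within $\mathfrak b$ of the product of their laws in total variation. On an extended probability space there are independent $z_i^*$, distributed as $z_i$, with $\mathbb P(z_i\ne z_i^*)\le\mathfrak b$.

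**Fact 5 (Assouad's embedding [20]).** For some $n$, there is a map $\Gamma:[-1,1]\to\mathbb R^n$ with
$$C^{-1}|v-v'|^{1/10}\le\|\Gamma(v)-\Gamma(v')\|\le C|v-v'|^{1/10}.$$

**Fact 6 (Whitney's partition [21, Ch. VI]).** Let $E\subset\mathbb R^n$ be nonempty and closed, and let $d=\mathrm{dist}(\cdot,E)$. There are points $Y_i\in E$ and a smooth, locally finite partition of unity $(\pi_i)$ of $\mathbb R^n\setminus E$ with bounded overlap such that, on the support of $\pi_i$,
$$\|Y-Y_i\|\le Cd(Y),\qquad|\partial^j\pi_i(Y)|\le C_jd(Y)^{-|j|}$$
for every multi-index $j$.

## III. System Model and Problem Statement

We use the model of [1]. The SLF on $P$ pixels is $f\in\mathbb R^P$. A sample $z=(s,K,a)$ consists of shadowing measurements $s\in\mathbb R^M$ on $M$ links, a kernel matrix $K\in\mathbb R^{MP\times MP}$, and nominal window coefficients $a\in\mathbb R^{MP}$. Split vectors of $\mathbb R^{MP}$ into $M$ blocks of length $P$. The admissible coefficients are
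$$\mathcal C(z)=\{\alpha:\|\alpha_j-a_j\|\le r,\ j=1,\dots,M\}.$$
For $\lambda_1,\lambda_2,\lambda_3>0$, put
$$k(z,\alpha,f)=\tfrac12\|s-(I_M\otimes f^\top)K\alpha\|^2+\tfrac{\lambda_3}2\|\alpha\|^2,\qquad g(f)=\lambda_1\|f\|_1+\tfrac{\lambda_2}2\|f\|^2 .$$
Let $\alpha^*(z,f)$ be the unique minimizer of $k(z,\cdot,f)$ on $\mathcal C(z)$, and let $l(z,f)$ be the minimum. Danskin's theorem [22] gives $\nabla l(z,f)=\nabla_fk(z,\alpha^*(z,f),f)$.

Given a distribution $p$ of samples, the objective is
$$h=\bar l+g,\qquad \bar l(f)=\int l(z,f)\,dp(z).$$
Write $\partial h=\nabla\bar l+\partial g$. The stationary set is $\mathcal F^*=\{f:0\in\partial h(f)\}$, the set where all directional derivatives of $h$ are nonnegative.

## IV. Online Path Loss Learning

Once $\alpha_1,\dots,\alpha_{t-1}$ have been computed, define
$$Q_t^\alpha(f)=\frac1t\Big(\sum_{\tau<t}k(z_\tau,\alpha_\tau,f)+k(z_t,\alpha,f)\Big).$$
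The following is Algorithm 1 of [1]. Some constant factors differ there between the objective and the updates, and we use the updates that belong to the objective above.

**Algorithm 1.** Start from $f_0$. In round $t=1,2,\dots$:

1. Receive $z_t$. Set $f^{(0)}=f_{t-1}$ and choose any $\alpha^{(0)}\in\mathcal C(z_t)$.
2. For $n=0,\dots,N_t-1$, where $N_t\ge1$, compute
$$\alpha^{(n+1)}=\Pi_{\mathcal C(z_t)}\big(\alpha^{(n)}-\mu\nabla_\alpha k(z_t,\alpha^{(n)},f^{(n)})\big),$$
$$f^{(n+1)}=\mathrm{soft}_{\gamma\lambda_1}\big(f^{(n)}-\gamma\nabla Q_t^{\alpha^{(n+1)}}(f^{(n)})-\gamma\lambda_2f^{(n)}\big).$$
3. Set $\alpha_t=\alpha^{(N_t)}$ and $f_t=f^{(N_t)}$.

The step sizes may change at every iteration. Let $L_k$ and $L_g$ be the largest Hessian eigenvalues of $k(z_t,\cdot,f^{(n)})$ and of $Q_t^{\alpha^{(n+1)}}+\frac{\lambda_2}2\|\cdot\|^2$, respectively. For the analysis, write
$$Q_t=Q_t^{\alpha_t},\qquad x_t=\operatorname{argmin}(Q_t+g),\qquad w_t=\nabla\bar l(x_t)-\nabla Q_t(x_t).$$
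Optimality of $x_t$ gives $-\nabla Q_t(x_t)\in\partial g(x_t)$, so $w_t\in\partial h(x_t)$.

## V. Convergence Analysis

We analyze a single run, without any probabilistic model. Two lemmas lead to the convergence theorem, which we then specialize to random data.

**Assumption 1.** All samples lie in a compact set $\chi$, which also supports $p$.

**Assumption 2.** There are $\underline\mu,\underline\gamma>0$ such that all steps satisfy $\underline\mu\le\mu\le1/L_k$ and $\underline\gamma\le\gamma\le1/L_g$.

Put $q=1-\underline\mu\lambda_3$ and $\kappa=1-\underline\gamma\lambda_2$. Let $R_0=\max_\chi\|s\|/\sqrt{\lambda_2}$, and let $\mathcal F$ be the closed ball about $0$ of radius $\max\{\|f_0\|,2R_0/(1-\kappa)\}$. The two errors and the stationarity measure are
$$\beta_t=\|\alpha_t-\alpha^*(z_t,f_t)\|,\qquad\delta_t=\sup_{f\in\mathcal F}\Big\|\frac1t\sum_{\tau\le t}\nabla l(z_\tau,f)-\nabla\bar l(f)\Big\|,\qquad G_t=\mathrm{dist}(0,\partial h(f_t)).$$
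The constants $C$ in this section depend only on $M,P,\chi,r,\lambda_1,\lambda_2,\lambda_3,\|f_0\|,\underline\mu,\underline\gamma$.

**Lemma 1.** Under Assumptions 1 and 2, the following hold for $t\ge2$.

(i) All SLF iterates, and the minimizers of all $Q_t^\alpha+g$, lie in $\mathcal F$.

(ii) The maps $\alpha^*(z,\cdot)$ and $\nabla l(z,\cdot)$ are bounded and Lipschitz on $\mathcal F$, uniformly in $z\in\chi$.

(iii) The point $x_t$ and all iterates $f^{(n)}$ of round $t$ are within $C/t$ of $x_{t-1}$.

(iv) $\beta_t\le2r\sqrt M\,q^{N_t}+C/t$.

(v) $G_t\le\|w_t\|+C/t$ and $\|w_t-w_{t-1}\|+|\delta_t-\delta_{t-1}|\le C/t$.

*Proof.* (i) Comparison with $f=0$ bounds the norm of each minimizer by $R_0$. Fact 1 then gives $\|f^{(n+1)}\|\le\kappa\|f^{(n)}\|+2R_0$.

(ii) Adding the variational inequalities at $f$ and $f'$ gives
$$\lambda_3\|\alpha^*(z,f)-\alpha^*(z,f')\|\le\sup_{\alpha\in\mathcal C(z)}\|\nabla_\alpha k(z,\alpha,f)-\nabla_\alpha k(z,\alpha,f')\|.$$
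The claims follow because $k$ is a polynomial and its arguments are bounded.

(iii) On $\mathcal F$ we have $\|\nabla Q_t^\alpha-\nabla Q_{t-1}\|\le C/t$ for $\alpha\in\mathcal C(z_t)$. By strong convexity, the minimizer of $Q_t^\alpha+g$ is within $C/t$ of $x_{t-1}$. Iterating Fact 1 gives
$$\|f^{(n)}-x_{t-1}\|\le\kappa^n\|f_{t-1}-x_{t-1}\|+C/t .$$
Hence $\|f_t-x_t\|\le\kappa\|f_{t-1}-x_{t-1}\|+C/t$. This recursion gives $\|f_t-x_t\|\le C/t$, and (iii) follows.

(iv) By (ii) and (iii), each $\alpha^*(z_t,f^{(n)})$ is within $C/t$ of $\alpha^\circ=\alpha^*(z_t,f_t)$. Fact 1 gives $\|\alpha^{(n+1)}-\alpha^\circ\|\le q\|\alpha^{(n)}-\alpha^\circ\|+C/t$. Iterate, and note that $\mathcal C(z_t)$ has diameter $2r\sqrt M$.

(v) With $f'=f^{(N_t-1)}$, optimality in the last proximal step gives
$$(\gamma^{-1}-\lambda_2)(f'-f_t)-\nabla Q_t(f')+\nabla\bar l(f_t)\in\partial h(f_t).$$
By (ii) and (iii), this vector is within $C/t$ of $w_t$. The increment bounds follow from (ii), (iii), and the fact that one new term changes a bounded average by $O(1/t)$. ∎

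Part (i) does not use $\underline\mu$. Thus $L_g$, and then $L_k$, are bounded, and the steps $(1-\epsilon)/L_g$ and $(1-\epsilon)/L_k$ of [1] satisfy Assumption 2.

The next lemma gives descent over a window of rounds. For integers $u<t$, put
$$\eta=1-\frac ut,\quad m=\frac1t\sum_{\tau=u+1}^t\|x_\tau-x_u\|,\quad\bar e=\frac1t\sum_{\tau=u+1}^t\Big(\beta_\tau+\delta_\tau+\frac1\tau\Big),\quad\mathcal E=\delta_u+\delta_t+\bar e .$$

**Lemma 2.** There are $c>0$ and $\eta_0\in(0,1/2]$ such that, with $V_t=h(x_t)+c\|w_t\|^2$, every window with $\eta\le\eta_0$ satisfies
$$m\le C(\eta^2\|w_u\|+\mathcal E),\qquad V_t-V_u\le-\frac{c\eta}2\|w_u\|^2+\frac C\eta\mathcal E^2 .$$

*Proof.* For $u<\tau\le t$, define
$$v_\tau=\nabla Q_\tau(x_u)-\nabla Q_u(x_u)=\frac1\tau\sum_{i=u+1}^\tau\big[\nabla_fk(z_i,\alpha_i,x_u)-\nabla Q_u(x_u)\big].$$
This is a subgradient of $Q_\tau+g$ at $x_u$, so strong monotonicity gives
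$$\lambda_2\|x_\tau-x_u\|^2\le-\langle v_\tau,x_\tau-x_u\rangle. \tag{2}$$
By Lemma 1, $\nabla_fk(z_i,\alpha_i,x_u)$ differs from $\nabla l(z_i,x_u)$ by at most $C(\beta_i+1/i+\|x_i-x_u\|)$. The sum of $\nabla l(z_i,x_u)-\nabla\bar l(x_u)$ over $u<i\le\tau$ has norm at most $\tau\delta_\tau+u\delta_u$. Since $\tau\ge t/2$,
$$\|v_\tau-(1-u/\tau)w_u\|\le\delta_u+\delta_\tau+C(\bar e+m). \tag{3}$$
By (2), $\lambda_2\|x_\tau-x_u\|\le\|v_\tau\|$. Summing over $\tau$, dividing by $t$ and using (3), we get
$$\lambda_2m\le\eta^2\|w_u\|+C\mathcal E+C\eta m .$$
For small $\eta_0$, this proves the first claim.

Put $d=x_t-x_u$ and $e=v_t-\eta w_u$. By (3), $\|e\|\le C(\eta^2\|w_u\|+\mathcal E)$. Lipschitz continuity gives $w_t=w_u-v_t+O(\|d\|)$, that is,
$$w_t=(1-\eta)w_u-e+O(\|d\|)=\frac{1-\eta}\eta v_t-\frac e\eta+O(\|d\|).$$
The first expression and convexity of the squared norm yield
$$\|w_t\|^2\le(1-\eta)\|w_u\|^2+\frac{C_1}\eta(\|e\|^2+\|d\|^2).$$
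Since $w_t\in\partial h(x_t)$, we have $h(x_t)-h(x_u)\le\langle w_t,d\rangle+C\|d\|^2$. The second expression and (2) then give, for small $\eta_0$,
$$h(x_t)-h(x_u)\le-\frac{\lambda_2}{2\eta}\|d\|^2+\frac{\|e\|\|d\|}\eta+C\|d\|^2\le-\frac{\lambda_2}{4\eta}\|d\|^2+\frac C\eta\|e\|^2 .$$
With $c=\lambda_2/(4C_1)$, the terms in $\|d\|^2$ cancel, leaving
$$V_t-V_u\le(-c\eta+C\eta^3)\|w_u\|^2+C\mathcal E^2/\eta.$$
Decreasing $\eta_0$ once more completes the proof. ∎

**Theorem 1.** Under Assumptions 1 and 2, every run of Algorithm 1 satisfies, for all $T$,
$$\sum_{t\le T}\frac{G_t^2}t\le C\Big(1+\sum_{t\le T}\frac{\beta_t^2+\delta_t^2}t\Big). \tag{4}$$
If $\sum_t(\beta_t^2+\delta_t^2)/t<\infty$, then $G_t\to0$, $\mathrm{dist}(f_t,\mathcal F^*)\to0$, and $h(f_t)$ converges.

*Proof.* We average Lemma 2 over the position of the window. Choose $\theta>1$ with $1-1/\theta=\eta_0/2$. For real $y$ beyond a constant $y_0$, the window $u=\lfloor y\rfloor$, $t=\lfloor\theta y\rfloor$ has $\eta\in[\eta_0/4,\eta_0]$. The function
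$$\bar V(y)=\int_y^{\theta y}V_{\lfloor v\rfloor}\frac{dv}v$$
is bounded and locally absolutely continuous. For almost every $y\ge y_0$,
$$y\bar V'(y)=V_t-V_u\le-\frac{c\eta_0}8\|w_u\|^2+C\mathcal E^2. \tag{5}$$
Cauchy–Schwarz gives $\bar e^2\le\sum_{u<\tau\le t}(\beta_\tau+\delta_\tau+1/\tau)^2/\tau$. A given $\tau$ occurs in this sum only for $y\in[\tau/\theta,\tau)$, a set of $dy/y$-measure $\log\theta$. The sets where $u=\tau$ or $t=\tau$ each have $dy/y$-measure at most $1/\tau$. Hence $\int_{y_0}^{T/\theta}\mathcal E^2\,dy/y$ is bounded by the right side of (4).

Integrating (5) gives the same bound for $\sum_{u\le T}\|w_u\|^2/u$, because the indices $u\le y_0$ and $T/\theta-1\le u\le T$ contribute $O(1)$. Lemma 1(v) now yields (4).

Suppose the series converges. Fact 2 and Lemma 1(v) give $w_t\to0$, $\delta_t\to0$ and $G_t\to0$. The graph of $\partial h$ is closed and $\mathcal F$ is compact, so $\mathrm{dist}(f_t,\mathcal F^*)\to0$.

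By (5), the positive part of $\bar V'$ is integrable, so $\bar V$ converges. Also $\mathcal E\to0$, hence $m\to0$ by Lemma 2. Thus $\bar V(y)=h(x_{\lfloor y\rfloor})\log\theta+o(1)$. Therefore $h(x_t)$ converges, and so does $h(f_t)$. ∎

For random data, let $p_t$ be the law of $z_t$. Let $\mathfrak b(n)$ be the supremum over $t$ of the total variation distance between the joint law of $(z_1,\dots,z_t)$ and $z_{t+n}$ and the product of their laws.

**Corollary 1.** In addition to Assumptions 1 and 2, suppose that
$$\sum_n\frac{\mathfrak b(n)}n<\infty,\qquad\sum_t\frac{\|p_t-p\|_{\rm TV}^2}t<\infty .$$
Then $\sum_t\delta_t^2/t<\infty$ almost surely. The convergence statements of Theorem 1 therefore hold almost surely if $\sum_t\beta_t^2/t<\infty$, and in particular if $\sum_tq^{2N_t}/t<\infty$.

*Proof.* Define $\tilde\delta_t$ like $\delta_t$, but center each $\nabla l(z_\tau,f)$ at its own mean. Split $\{1,\dots,t\}$ into residue classes modulo $n=\lfloor\sqrt t\rfloor$. Each class has at least $n$ elements.

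Replace the samples of one class by the independent copies from Fact 4. This changes the class average by at most $C$ times the fraction of changed samples. That fraction has second moment at most $\mathfrak b(n)$. Fact 3 and convexity give $\mathbb E\tilde\delta_t^2\le C(n^{-2/3}+\mathfrak b(n))$, so $\sum_t\mathbb E\tilde\delta_t^2/t<\infty$.

With $d_\tau=\|p_\tau-p\|_{\rm TV}$, we have $\delta_t\le\tilde\delta_t+Ct^{-1}\sum_{\tau\le t}d_\tau$, and
$$\sum_t\frac1t\Big(\frac1t\sum_{\tau\le t}d_\tau\Big)^2\le\sum_\tau d_\tau^2\sum_{t\ge\tau}t^{-2}\le2\sum_\tau\frac{d_\tau^2}\tau<\infty .$$
The condition on $N_t$ comes from Lemma 1(iv). ∎

The case of i.i.d. data and $\beta_t=0$ is the one treated by the proof in [1]. For constant $N_t=N$, (4) gives $\min_{t\le T}G_t^2=O(q^{2N}+1/\log T)$ almost surely. Exact convergence can then fail.

**Example 1.** Fix $N$. Let $M=P=1$, $s=K=a=r=\lambda_2=\lambda_3=1$, and $0<\lambda_1<2^{-N}$. Take $f_0=0$, $\mu=1/2$ and $\gamma=1/6$. Draw the initial points $\alpha^{(0)}$ independently and uniformly from $\mathcal C=[0,2]$.

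Here $l(f)=\frac12-f_+^2/(2+2f^2)$, so $\mathcal F^*=\{0\}$. With bars denoting averages over rounds,
$$x_t=(\bar\alpha-\lambda_1)_+/(1+\overline{\alpha^2})\in[0,1/2].$$
Each SLF step is a nondecreasing contraction with a fixed point in $[0,1/2]$. So the iterates stay in this interval and Assumption 2 holds.

If $f_t\to0$, Lemma 1(iii) gives $\alpha_t=2^{-N}\alpha^{(0)}+o(1)$. By the law of large numbers $\bar\alpha\to2^{-N}>\lambda_1$, so $\liminf x_t>0$, a contradiction. Convergence to $\mathcal F^*$ therefore has probability zero.

## VI. Sharpness of the Convergence Condition

We now show that even vanishing errors can prevent convergence. We first build a function that is very flat along a fractal arc, and we realize it as a path loss objective. Errors of size $\varepsilon_t$ then advance the iterate along the arc by order $\varepsilon_t^2/t$ per round, measured in the arc's parameter. Each full traversal forces it through a nonstationary region.

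### A. The instance

Take $\Gamma$ from Fact 5 and let $E$ be its image. By adding zero coordinates, assume that $n$ is even and $n\ge12$. Put $P=n+1$ and $\sigma=n/2+4$, so that $\sigma>P/2+3$.

**Lemma 3.** There is $F_0\in C^1(\mathbb R^n)\cap H^\sigma_{\rm loc}$ such that, for all $Y\in\mathbb R^n$ and $v\in[-1,1]$,
$$|F_0(Y)-v|\le C\|Y-\Gamma(v)\|^{10},\qquad\|\nabla F_0(Y)\|\le C\|Y-\Gamma(v)\|^9. \tag{6}$$

*Proof.* Write $Y_i=\Gamma(v_i)$ in Fact 6. Set $F_0(\Gamma(v))=v$, and $F_0=\sum_iv_i\pi_i$ off $E$. Let $\Gamma(v')$ be a point of $E$ nearest to $Y\notin E$. By Fact 5, $|v_i-v'|\le Cd(Y)^{10}$ whenever $Y\in\operatorname{supp}\pi_i$. Since $\sum_i\pi_i=1$,
$$|F_0(Y)-v'|\le Cd(Y)^{10},\qquad|\partial^jF_0(Y)|\le C_jd(Y)^{10-|j|}\quad(|j|\ge1).$$
Also $|v-v'|\le C\|Y-\Gamma(v)\|^{10}$. These bounds show that $F_0$ is $C^1$, with zero gradient on $E$, and that (6) holds.

For $\ell\le1$, the set $E$ is covered by $C\ell^{-10}$ balls of radius $\ell$. So $\{d\le\ell\}$ has volume at most $C\ell^{n-10}$, and
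$$\int_{0<d\le1}d^{2(10-\sigma)}\le C\sum_{i\ge0}2^{-i(n+10-2\sigma)}=C\sum_{i\ge0}4^{-i}<\infty .$$
Thus the pointwise derivatives up to order $\sigma$ are locally square integrable. Since $n-1>10$, the same covering shows that almost every line parallel to a coordinate axis misses $E$. Integration by parts along these lines shows that the pointwise derivatives are weak derivatives. ∎

For $X=(Y,Z)\in\mathbb R^n\times\mathbb R$, define
$$F(X)=Z^4/4-Z^2/2-ZF_0(Y).$$
Then $F\in C^1\cap H^\sigma_{\rm loc}(\mathbb R^P)$. Let $\mathcal D$ be an open ball containing the compact set $\mathcal D_0=\{d(Y)\le1,\ |Z|\le3\}$.

The losses of our samples will be expressed through
$$\psi(u,b)=(u-b)_+^2-u^2 .$$

**Lemma 4.** There is $c_0>0$ with the following property. If $A\ge1$ and $\|G\|_{H^\sigma(\mathbb R^P)}\le c_0$, then some compactly supported probability measure $\nu$ on $\mathbb R^P\times\mathbb R$ satisfies
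$$\int\psi(s^\top y,b)\,d\nu(s,b)=A-\|y\|^2+G(y)\qquad(\|y\|\le1).$$

*Proof.* Cauchy–Schwarz gives $\int(1+\|\omega\|)^3|\hat G(\omega)|\,d\omega\le Cc_0$. Fourier inversion writes $G(y)$, up to normalization, as the integral of $\phi_\omega(\omega^\top y/\|\omega\|)$ against $|\hat G(\omega)|\,d\omega$, where $\phi_\omega(u)=\cos(\|\omega\|u+\arg\hat G(\omega))$. On $[-1,1]$, Taylor's formula at $-1$ reads
$$\phi_\omega(u)=T_\omega(u)+\frac12\int_{-1}^1\phi_\omega'''(b)(u-b)_+^2\,db,\qquad\deg T_\omega\le2 .$$
According to the sign of $\phi_\omega'''(b)$, use one of the identities
$$(u-b)_+^2=\psi(u,b)+u^2,\qquad-(u-b)_+^2=\psi(-u,-b)+u^2-(u-b)^2 .$$
This gives $G(y)=\int\psi(s^\top y,b)\,d\nu_1+R(y)$ on the unit ball. Here $\nu_1$ is a finite positive measure on $\{\|s\|=1,\ |b|\le1\}$, and $R$ is a polynomial of degree at most two with coefficients $O(c_0)$.

For small $c_0$, we can write
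$$A-\|y\|^2+R(y)=A'+2v^\top y-\sum_{i=1}^P(s_i^\top y)^2,\qquad\|v\|\le\tfrac12\le A'.$$
A unit atom at $(s_i,\|s_i\|)$ contributes $-(s_i^\top y)^2$. A unit atom at $(v/\sqrt{A'},-\sqrt{A'})$ contributes $A'+2v^\top y$. Add these atoms to $\nu_1$. Finally, $\psi$ is positively homogeneous of degree two, so we may divide the measure by its mass and dilate $(s,b)$ by the square root of that mass. ∎

We next specify the kernel. Let $M=2^P$, and let the rows of $B\in\{\pm1\}^{M\times P}$ be all sign patterns. Then $U=B/\sqrt M$ satisfies $U^\top U=I$ and $\mathbf 1^\top U=0$. Stack the rows of $B$ into $\iota\in\mathbb R^{MP}$, and set
$$K=\frac{1+\varkappa}2\mathbf 1\mathbf 1^\top+\frac{1-\varkappa}2\iota\iota^\top,\qquad\varkappa=1-\frac2{M^{3/2}P},\qquad\lambda_1=\lambda_2=1,\qquad\lambda_3=\frac1{MP}.$$
This $K$ is the Gaussian kernel matrix of features that take two values, and $K\iota=\iota/\sqrt M$.

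Let $r=r'\sqrt P$. From now on, a pair $(s,b)\in\mathbb R^P\times\mathbb R$ stands for the sample $(Us,K,(b-r')\iota)$. Write $D=1+\|f\|^2$ and $y=f/D$. On the line $\alpha=\xi\iota$,
$$k=\tfrac12\|s-\xi f\|^2+\tfrac12\xi^2=\tfrac12\|s\|^2+\tfrac D2\big[(\xi-s^\top y)^2-(s^\top y)^2\big].$$
The residual $U(\xi f-s)$ has zero sum, so $\nabla_\alpha k$ is a multiple of $\iota$. The model update therefore preserves this line, and it acts there as
$$\xi\mapsto\Pi_{[b-2r',b]}\big(\xi-\mu\lambda_3D(\xi-s^\top y)\big). \tag{7}$$
Its fixed point identifies $\alpha^*$. Whenever $s^\top y\ge b-2r'$,
$$\alpha^*=\min(s^\top y,b)\,\iota,\qquad l=\tfrac12\|s\|^2+\tfrac D2\psi(s^\top y,b). \tag{8}$$

**Proposition 1.** For every sufficiently small $\rho>0$, there are $r'\ge2$, a compactly supported law $p$ of pairs $(s,b)$, and a map $J(X)=j+\varsigma X$ with $\varsigma>0$, such that:

(i) $J(\overline{\mathcal D})$ lies in the open positive orthant and in $\{\|f\|<\rho\}$.

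(ii) Formula (8) holds on $\operatorname{supp}p$ for $\|f\|\le\rho$, and $h\circ J-F$ is constant on $\mathcal D$.

(iii) With $f_0=J(\Gamma(-1),0)$, the law $p$ has atoms at
$$\zeta_0=(0,2),\qquad\zeta_i=(\mathbf e_i,2)\ \ (1\le i\le P),\qquad\zeta_*=(-2f_0-\mathbf 1,-1).$$

*Proof.* Require $\rho<1/4$ and $(2+\sqrt P)\rho<1$, and choose any $J$ satisfying (i). Let $p'$ be uniform on the atoms in (iii). For $\|y\|\le\rho$, the sign of $s^\top y-b$ is constant at each of them. Hence
$$R(y)=\int\psi(s^\top y,b)\,dp'+4\,\mathbf 1^\top y+2$$
agrees there with a polynomial, which we also call $R$.

The map $f\mapsto y$ is a diffeomorphism from $\{\|f\|<1\}$ onto $\{\|y\|<1/2\}$. In terms of $y$,
$$\frac1D=\frac{1+\sqrt{1-4\|y\|^2}}2=1-\|y\|^2+\|y\|^4\Theta(\|y\|^2),$$
with $\Theta$ analytic. We seek a law $p''$ with
$$\int\psi(s^\top y,b)\,dp''=\frac{\Lambda+4F(J^{-1}f)}D-R(y)\qquad(\|y\|\le\rho). \tag{9}$$
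Substitute $y=\rho\tilde y$ and divide by $\Lambda\rho^2$. The right side becomes
$$\rho^{-2}-\|\tilde y\|^2+\rho^2\|\tilde y\|^4\Theta(\rho^2\|\tilde y\|^2)+\frac{4F(J^{-1}f)/D-R(\rho\tilde y)}{\Lambda\rho^2}.$$
Multiply the last two terms by a fixed smooth cutoff that equals one on the unit ball and is supported in $\|\tilde y\|<2$. The first then has $H^\sigma$ norm $O(\rho^2)$, which is below $c_0/2$ for small $\rho$. With $\rho$ and $J$ fixed, the second has norm below $c_0/2$ for large $\Lambda$. Lemma 4 supplies a measure $\nu$, and its image $p''$ under $(s,b)\mapsto\sqrt\Lambda(s,\rho b)$ satisfies (9).

Set $p=(p'+p'')/2$, and choose $r'\ge2$ so large that (8) holds on its support for $\|f\|\le\rho$. In the positive orthant, $g=\frac D4(4\,\mathbf 1^\top y+2)-\frac12$. By (8) and (9), on $J(\mathcal D)$,
$$h=\text{const}+\frac D4\Big(\int\psi\,dp''+R\Big)=\text{const}+F\circ J^{-1}.\qquad∎$$

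### B. Steering the iterates

Fix $0<\tilde q<q<1$. Use $\mu=\min\{(1-q)/\lambda_3,1/L_k\}$ and any admissible constant $\gamma$. Since $L_k\to\lambda_3$ as $f\to0$, we can take $\rho$ in Proposition 1 so small that, for $\|f\|\le\rho$,
$$\mu\lambda_3=1-q,\qquad q(f):=1-\mu\lambda_3D\in[\tilde q,q].$$
This fixes the instance. All initial points $\alpha^{(0)}$ will lie on $\mathbb R\iota$, so $\alpha_t=\xi_t\iota$. Write
$$X_t=(Y_t,Z_t)=J^{-1}x_t,\qquad A_t=\frac1t\sum_{\tau\le t}\xi_\tau^2,\qquad\omega_t=\frac1{\varsigma^2(1+A_{t-1})}.$$

**Lemma 5.** There is $c_1>0$ such that the following holds for all large $t$. Suppose $X_{t-1}\in\mathcal D$, and let $u_t\in\mathbb R^P$ be determined by the past, with $\|u_t\|\le c_1$. Then one can arrange that
$$X_t-X_{t-1}=\frac{-\omega_t\nabla F(X_{t-1})+u_t+\mathsf n_t}t+O(t^{-2}), \tag{10}$$
where $\mathsf n_t$ is a uniformly bounded martingale difference, in either of two ways.

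(a) If $\|u_t\|\le c_1\tilde q^{N_t}$, draw $z_t$ from $p$ and choose $\alpha^{(0)}$ suitably. Then $\beta_t\le C(\|u_t\|+1/t)$.

(b) Draw $z_t$ from a suitable law on $\operatorname{supp}p$ within $C\|u_t\|$ of $p$ in total variation, and take $\alpha^{(0)}=\alpha^*(z_t,x_{t-1})$. Then $\beta_t\le C/t$.

*Proof.* Put $x=x_{t-1}$ and $y=x/(1+\|x\|^2)$. By Lemma 1(iii), $x_t$ and the SLF iterates of round $t$ have positive entries and norm less than $\rho$. On the positive orthant, $Q_t+g$ has Hessian $(1+A_t)I$. The optimality conditions for $x_{t-1}$ and $x_t$ give
$$x_t-x=-\frac{\xi_t^2x-\xi_ts_t+\nabla g(x)}{t(1+A_t)}.$$
Also $A_t-A_{t-1}=O(1/t)$. It therefore suffices to give the numerator the conditional mean $\nabla h(x)+v+O(1/t)$, where $v=-\varsigma(1+A_{t-1})u_t$.

The maps (7) are $q$-contractions and are Lipschitz in $f$. By Lemma 1(iii), freezing $f^{(n)}$ at $x$ changes $\xi_t$ by $O(1/t)$, uniformly in $N_t$. We may thus compute with the frozen iteration.

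(a) If $z_t=\zeta_i$ with $1\le i\le P$, start from $\xi^{(0)}=y_i+q(x)^{-N_t}\Delta_i$. Otherwise start from $\alpha^*(z_t,x)$. If $|\Delta_i|\le\tilde q^{N_t}$, the frozen iteration for $\zeta_i$ stays in $[-2,2]$ and ends at $y_i+\Delta_i$. The mean of the numerator changes by
$$\sum_ip(\{\zeta_i\})\big[\Delta_i(2xy^\top-I)\mathbf e_i+\Delta_i^2x\big].$$
The derivative of this map at $\Delta=0$ is uniformly invertible, since $\|2xy^\top\|\le2\rho^2$. Its second derivative is bounded. For small $c_1$, the inverse function theorem gives a $\Delta$ with image $v$ and $\|\Delta\|\le C\|u_t\|\le\tilde q^{N_t}$.

(b) Move mass $\Delta_i$, of either sign, from $\zeta_0$ to $\zeta_i$. The mean changes by $\sum_i\Delta_iy_i(xy^\top-I)\mathbf e_i$. This linear map is uniformly invertible, because the $y_i$ are bounded away from zero on $J(\overline{\mathcal D})$. So $v$ is attained with $\|\Delta\|\le C\|u_t\|$. For small $c_1$, all masses remain nonnegative.

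In both cases, the bound on $\beta_t$ follows from Lemma 1(ii) and (iii). ∎

### C. Failure of convergence

We can now prove the converse of Theorem 1. The instance does not depend on the sequence $(\varepsilon_t)$.

**Theorem 2.** Let $0<\tilde q<q<1$, and consider the instance above. Let $(\varepsilon_t)$ be regular with $\sum_t\varepsilon_t^2/t=\infty$. Say that a run *fails* if
$$\limsup_{t\to\infty}\mathrm{dist}(f_t,\mathcal F^*)>0\quad\text{and}\quad\liminf_{T\to\infty}\frac{\sum_{t\le T}G_t^2/t}{\sum_{t\le T}\varepsilon_t^2/t}>0 .$$

(i) Let the samples be i.i.d. with law $p$. Prescribe $(N_t)$ with $\tilde q^{N_t}\ge\varepsilon_t$ for large $t$. There is a rule for choosing $\alpha^{(0)}$ from $z_1,\dots,z_t$ under which, with positive probability, the run fails and $\beta_t\le\varepsilon_t$ for large $t$.

(ii) For any prescribed $(N_t)$, there is a failing run with samples in $\operatorname{supp}p$, with $\beta_t=O(1/t)$, and with $\delta_t\le\varepsilon_t$ for large $t$.

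In these runs, every model step satisfies $1-\mu\lambda_3=q$.

*Proof.* We choose a small $\eta>0$ and then a large $t_0$. Constants may depend on the instance and on $(\varepsilon_t)$, but not on $\eta$ or $t_0$.

*Step 1: starting position.* Condition on $z_1=\dots=z_{t_0}=\zeta_*$, which has positive probability under $p$, and use $\alpha^{(0)}=-\iota$ in these rounds. We have $\alpha^*(\zeta_*,f_0)=-\iota$, and $f_0$ minimizes $k(\zeta_*,-\iota,\cdot)+g$. So nothing moves, and $X_{t_0}=(\Gamma(-1),0)$.

*Step 2: reference path.* Let $\varphi:[0,\infty)\to[-1,1]$ equal $-1$ on $[0,1]$ and then move back and forth between $-1$ and $1$ at unit speed. Thus $\varphi$ increases on each interval $[4i+1,4i+3]$. Put $\tilde\Gamma=\Gamma\circ\varphi$ and
$$m(S,\ell)=\ell^{-10}\int_S^{S+\ell^{10}}\tilde\Gamma(v)\,dv .$$
Its partial derivatives are
$$\partial_Sm=\ell^{-10}\big(\tilde\Gamma(S+\ell^{10})-\tilde\Gamma(S)\big),\qquad\partial_\ell m=10\,\ell^{-1}\big(\tilde\Gamma(S+\ell^{10})-m\big).$$
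By Fact 5, $\|m-\tilde\Gamma(S)\|\le C\ell$, $\|\partial_Sm\|\le C\ell^{-9}$ and $\|\partial_\ell m\|\le C$. Define
$$\ell_t=(\eta\varepsilon_t)^{1/9},\qquad S_t=\sum_{t_0<\tau\le t}\frac{(\eta\varepsilon_\tau)^2}\tau,\qquad m_t=m(S_t,\ell_t),$$
where $\eta$ is small enough that $\ell_t\le1$. Then $m_{t_0}=Y_{t_0}$ and $S_t\to\infty$. By (1),
$$t\|m_t-m_{t-1}\|\le C\eta\varepsilon_t+Ct(\ell_{t-1}-\ell_t)\le C\eta^{1/9}\varepsilon_t. \tag{11}$$

*Step 3: tracking.* Call round $t\ge t_0$ *good* if $\|Y_t-m_t\|\le t^{-1/3}$ and $|Z_t|\le3$. For large $t_0$, a good round has $\|Y_t-\tilde\Gamma(S_t)\|\le C\ell_t$. For small $\eta$, (6) then gives
$$X_t\in\mathcal D_0,\qquad|F_0(Y_t)-\varphi(S_t)|\le\tfrac18,\qquad\|\nabla_YF(X_t)\|\le C\eta\varepsilon_t. \tag{12}$$
While rounds $t_0,\dots,t-1$ are all good, apply Lemma 5 with
$$u_t=\big(\omega_t\nabla_YF(X_{t-1})+t(m_t-m_{t-1})-(Y_{t-1}-m_{t-1}),\ 0\big).$$
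Use (a) for part (i) and (b) for part (ii). By (1), (11) and (12), $\|u_t\|\le C\eta^{1/9}\varepsilon_t$ once $t_0$ is large. This control is therefore admissible for small $\eta$. After a round that is not good, stop steering and set $\mathsf n_t=0$.

By the Azuma–Hoeffding inequality and Doob's maximal inequality, for large $t_0$ the following has conditional probability at least $1/2$:
$$\Big\|\sum_{t_0<\tau\le t}\mathsf n_\tau\Big\|\le\frac{t^{2/3}}2\quad\text{and}\quad\Big\|\sum_{t_0<\tau\le t}\frac{\mathsf n_\tau}\tau\Big\|\le\frac14\qquad\text{for all }t>t_0 .$$
On this event every round is good, by induction. Indeed, suppose the rounds before $t$ are good. For $t_0<\tau\le t$, the $Y$-component of (10) reads
$$\tau(Y_\tau-m_\tau)=(\tau-1)(Y_{\tau-1}-m_{\tau-1})+\mathsf n_\tau^Y+O(1/\tau).$$
Summing gives $t\|Y_t-m_t\|\le t^{2/3}/2+C\log t\le t^{2/3}$.

The drift of $Z$ is a negative multiple of $Z^3-Z-F_0(Y)$, so it points toward zero when $2\le|Z|\le3$. If $Z_t>3$, sum (10) from the last round with $Z\le2$. This gives $Z_t\le2+\frac12+O(1/t_0)$, a contradiction. The case $Z_t<-3$ is symmetric.

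*Step 4: size of the errors.* In part (i), Lemma 5(a) gives $\beta_t\le C\eta^{1/9}\varepsilon_t+C/t$. In part (ii), split the sum defining $\delta_t$ into the first $t_0$ terms, a martingale, and the shifts of the conditional means. Fact 3, the Borel–Cantelli lemma, Lemma 5(b) and (1) give, almost surely,
$$\delta_t\le Ct_0/t+O(t^{-1/3})+C\eta^{1/9}\varepsilon_t .$$
For small $\eta$, both bounds are eventually below $\varepsilon_t$.

*Step 5: nonstationary visits.* We claim that, for each large $i$, some $t_i$ in $I_i=\{t:4i+1\le S_t\le4i+3\}$ satisfies
$$|Z_{t_i}^3-Z_{t_i}-\varphi(S_{t_i})|\ge\tfrac14 .$$
Suppose not. The increments of $S_t$ and $Z_t$ tend to zero. At the first time in $I_i$ we have $Z^3-Z<-1/2$, which forces $Z<-1$. At the last time we similarly have $Z>1$. So there are $t'<t''$ in $I_i$ with $Z_{t'}=-\frac12+o(1)$ and $Z_{t''}=\frac12+o(1)$. Since $Z^3-Z=\pm\frac38$ at $Z=\mp\frac12$,
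$$\varphi(S_{t'})\ge\tfrac18-o(1),\qquad\varphi(S_{t''})\le-\tfrac18+o(1).$$
This contradicts the monotonicity of $\varphi(S_t)$ on $I_i$ and proves the claim.

By (12), $|\partial_ZF(X_{t_i})|\ge1/8$. The gradient $\nabla F$ is uniformly continuous on $\overline{\mathcal D}$. By Proposition 1(ii), $\|\nabla h\|$ is therefore bounded below by a positive constant on a ball of fixed radius about each $x_{t_i}$.

By Lemma 1(iii), there is $c'\in(0,1)$ such that, for large $i$, $f_t$ lies in the concentric ball of half that radius whenever $t_i\le t\le(1+c')t_i$. On these intervals, both $G_t$ and $\mathrm{dist}(f_t,\mathcal F^*)$ are bounded away from zero.

The intervals are disjoint, because $2\le S_{t_{i+1}}-S_{t_i}\le\log(t_{i+1}/t_i)$. Each adds at least a fixed positive amount to $\sum_tG_t^2/t$, and at least $S_T/4-O(1)$ of them end before $T$. Hence the run fails. For part (ii), select one such realization. ∎

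**Corollary 2.** Consider Algorithm 1 on i.i.d. data under Assumptions 1 and 2, with arbitrary initial points $\alpha^{(0)}$.

(i) For a regular sequence $(\varepsilon_t)$, the bound $\beta_t\le\varepsilon_t$ for large $t$ almost surely implies $\mathrm{dist}(f_t,\mathcal F^*)\to0$ on every instance if and only if $\sum_t\varepsilon_t^2/t<\infty$.

(ii) Let $q\in(0,1)$, $c^*=1/(2\log(1/q))$, and $N_t=\lceil c\log\log t\rceil$ for $t\ge3$. If $c>c^*$, runs with $1-\mu\lambda_3\le q$ at every step approach $\mathcal F^*$ almost surely. If $0<c<c^*$, such runs can fail with positive probability.

*Proof.* The positive statements follow from Corollary 1, using $q^{2N_t}\le(\log t)^{-c/c^*}$ for (ii). For the converse in (i), apply Theorem 2(i) with $N_t=1$ to a small multiple of $(\varepsilon_t)$. For the converse in (ii), take $\tilde q=e^{-1/(2c)}<q$ and $\varepsilon_t=\tilde q(\log t)^{-1/2}\le\tilde q^{N_t}$. ∎

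## VII. Conclusions

Online hybrid learning of path loss maps tolerates inner-loop errors and data discrepancies that are square summable with weights $1/t$. Among regular error bounds, no weaker condition on either error guarantees convergence.

The necessity result is a worst-case statement. It uses adaptively chosen initial points or samples, and its kernel features are not derived from a planar layout of links. We leave open whether such geometry, or independent random initialization, allows a smaller growing inner budget, and whether stationary ergodic data suffice without any mixing rate.

## References

[1] M. A. Gutierrez-Estevez, M. Kasparick, R. L. G. Cavalcante, S. Stańczak, "Hybrid model and data driven algorithm for online learning of any-to-any path loss maps," arXiv:2107.06677, 2021.

[2] J. Mairal, F. Bach, J. Ponce, G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.* 11, 2010.

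[3] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," *NIPS*, 2013.

[4] M. Razaviyayn, M. Sanjabi, Z.-Q. Luo, "A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks," *Math. Program.* 157, 2016.

[5] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux, "Stochastic subsampling for factorizing huge matrices," *IEEE Trans. Signal Process.* 66, 2018.

[6] H. Lyu, D. Needell, L. Balzano, "Online matrix factorization for Markovian data and applications to network dictionary learning," *J. Mach. Learn. Res.* 21, 2020.

[7] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[8] A. Ajalloeian, S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[9] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

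[10] V. B. Tadić, A. Doucet, "Asymptotic bias of stochastic gradient search," *Ann. Appl. Probab.* 27, 2017.

[11] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations* 7, 1995.

[12] J. Qiu, L. Jiang, A. Milzarek, "A normal map-based proximal stochastic gradient method: Convergence and identification properties," arXiv:2305.05828.

[13] W. Ouyang, A. Milzarek, "A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization," arXiv:2106.09340.

[14] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.* 125, 2015.

[15] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.* 1, 1935.

[16] A. Norton, "Functions not constant on fractal quasi-arcs of critical points," *Proc. Amer. Math. Soc.* 106, 1989.

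[17] J. M. Klusowski, A. R. Barron, "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Trans. Inf. Theory* 64, 2018.

[18] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[19] P. Doukhan, P. Massart, E. Rio, "Invariance principles for absolutely regular empirical processes," *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995.

[20] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France* 111, 1983.

[21] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970.

[22] J. F. Bonnans, A. Shapiro, "Optimization problems with perturbations: A guided tour," *SIAM Rev.* 40, 1998.
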